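# The price of pairwise mixing in factor-adjusted vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dijk and Cho (2025) estimate a factor-adjusted vector autoregressive (VAR) model from $n$ observations of $p$ heavy-tailed series, and require strong mixing only of *pairs* of idiosyncratic series. We show that this condition limits every estimator, however light the tails. We construct stationary processes in which any two series are exactly independent Gaussian white noises, but whose sample is close in total variation to one from a Gaussian model with randomly chosen correlations.

There are two consequences. First, consider a VAR model with white noise innovations, Gaussian and mixing pairs of series, and $s$-sparse rows of $\ell_1$-norm at most $L\in[1,\sqrt s]$. For $2\le s\le\sqrt p$ and $n\gtrsim s^2\log p$, the minimax row-wise $\ell_2$-error is of exact order $L\sqrt{s\log(p)/n}$. Joint mixing reduces $L$ to a polylogarithmic factor, whereas passing from pairs to $k$-tuples, for fixed $k$, does not help if $p\ge s^{4k}$. Second, for $\log^2p\ll n\le p$, factors can be counted consistently under $2+2\epsilon$ moments once their eigenvalues dominate $\sqrt p$. This is impossible below a constant multiple of $\sqrt{p/\log p}$.

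**Keywords:** minimax lower bound, strong mixing, $k$-wise independence, vector autoregression, weak factors

## 1 Introduction

Factor-adjusted VAR models describe a large panel of time series by a few latent factors and a sparse autoregression for the remainder (Barigozzi et al., 2024). Dijk and Cho (2025) show that they can be estimated with only $2+2\epsilon$ moments, $\epsilon\in(0,1)$, by truncating the data before applying principal components and the Lasso. If the factors are pervasive and the rows of the transition matrix $\mathbf A$ are $s$-sparse, their Proposition 3 gives

$$
\|\widehat{\mathbf A}-\mathbf A\|_\infty\lesssim s(\|\mathbf A\|_\infty+1)\Big(\psi_{n,p}\vee\frac1{\sqrt p}\Big),\qquad \psi_{n,p}=\Big(\frac{\log(p)\log^2(n)}{n}\Big)^{\frac{\epsilon}{1+\epsilon}},\tag{1}
$$

provided that $s(\psi_{n,p}\vee p^{-1/2})$ is small. They give analogous bounds in two other norms.

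As $\epsilon\to1$, the exponent of $n$ approaches its Gaussian value, but three differences from the Gaussian theory remain. The bound contains $\|\mathbf A\|_\infty$, which can be of order $\sqrt s$. The sample size must be of order at least $s^2\log p$, whereas $s\log p$ suffices in Basu and Michailidis (2015). Finally, the factor eigenvalues must be of order $p$, whereas for i.i.d. Gaussian noise and $p\asymp n$ they need only diverge. One might attribute all three to the proofs, which use the data only through an entry-wise bound on the autocovariances. That strategy also has a benefit: it needs mixing only for bivariate subprocesses, and so avoids the mixing coefficients of a vector whose dimension grows.

Existing lower bounds do not measure the cost of this weaker assumption. Those of Wang and Tsay (2023) for robust VAR estimation concern the effect of the moment order, and Liu and Zhang (2021) work with linear processes driven by independent shocks. Weak factors have been studied by Onatski (2010), Freyaldenhoven (2022), Bai and Ng (2023) and Fan et al. (2024), under conditions on the noise matrix as a whole. For heavy-tailed factor models, Cen et al. (2026) propose estimators without moment constraints, and Hu et al. (2025) analyse spurious factors caused by extreme observations. The spurious factors in the present paper arise although every series is Gaussian.

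We show that a sample can look as if it were correlated when every pair of series is exactly independent (Proposition 1). It follows that the first two differences above are unavoidable under pairwise mixing, and that the third can be removed only in part.

- For Gaussian pairs, $s\le\sqrt p$ and $n\gtrsim s^2\log p$, we determine the minimax VAR estimation error up to constants. It contains the factor $\|\mathbf A\|_\infty$ (Proposition 2).
- For $\log^2p\ll n\le p$, the weakest detectable factor has eigenvalue $\sqrt p$, up to a factor $\sqrt{\log p}$ and for every $\epsilon$. If also $n\ge\sqrt p\log^2p$, the same threshold governs recovery of the loading space (Proposition 3).

The idea of mending a distribution into a $k$-wise independent one, by mixing in a correction, comes from Alon et al. (2003, 2007), Rubinfeld and Xie (2013) and O'Donnell and Zhao (2018). Alon and Nussboim (2008) show that $k$-wise independent graphs can contain atypical structures. Our main new device is a correction that prescribes the angles between order $n$ series at once. It works when the total pairwise dependence is far too large for the usual mending argument.

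Section 2 states the assumptions, and Section 3 describes the estimators and the hard instances. Section 4 contains the results, which are proved in the Appendix.

**Notations.** We write $|\cdot|_q$ for the entry-wise $\ell_q$-norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. Total variation distance is denoted by $d_{\rm TV}$. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may change between occurrences. They depend only on the fixed quantities $M,\epsilon,r,k,\eta$ introduced below.

## 2 Factor-adjusted vector autoregressive model

We observe $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$ from

$$
\mathbf X_t=\boldsymbol\Lambda\mathbf F_t+\boldsymbol\xi_t,\qquad \boldsymbol\xi_t=\mathbf A\boldsymbol\xi_{t-1}+\boldsymbol\varepsilon_t .\tag{2}
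$$

As in Dijk and Cho (2025), the innovations are white noise: they are centred and serially uncorrelated, with covariance $\boldsymbol\Sigma_\varepsilon$. We take the VAR order to be one. The lower bounds extend to higher orders by adding zero coefficients.

The number of factors $r\ge0$ is fixed. The eigenvalues of $\boldsymbol\Lambda^\top\boldsymbol\Lambda$ are $\mu_1\ge\dots\ge\mu_r>0$, and $\boldsymbol\Pi$ is the projection onto the column space of $\boldsymbol\Lambda$. The rows of $\mathbf A$ are $\boldsymbol\beta_1^\top,\dots,\boldsymbol\beta_p^\top$. Fix $M\ge12$ and $\epsilon\in(0,1)$.

**Assumption 1.** The VAR model is stable and $\{\boldsymbol\xi_t\}$ is its causal solution. The eigenvalues of $\boldsymbol\Sigma_\varepsilon$, and the singular values of $\mathbf I-\mathbf Az$ for $|z|=1$, lie in $[1/M,M]$.

It follows that the eigenvalues of the spectral density of $\{\boldsymbol\xi_t\}$, and those of $\boldsymbol\Gamma=\mathbb E(\boldsymbol\xi_t\boldsymbol\xi_t^\top)$, lie in some interval $[c,C]$.

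**Assumption 2.** The processes $\{\mathbf F_t\}$ and $\{\boldsymbol\xi_t\}$ are independent, $\mathbb E(\mathbf F_t\mathbf F_t^\top)=\mathbf I$, and $\mathbb E|F_{jt}|^{2+2\epsilon}\vee\mathbb E|\xi_{it}|^{2+2\epsilon}\le M$ for all $i,j,t$.

**Assumption 3.** The $\alpha$-mixing coefficients of $\{\mathbf F_t\}$, and of every bivariate process $\{(\xi_{it},\xi_{jt})\}$, satisfy $\alpha(h)\le e^{-h/M}$ for $h\ge1$.

These are the conditions of Dijk and Cho (2025) without their requirements on the loadings, which include $\mu_r\asymp p$.

To separate dependence from heavy tails, we also use much smaller classes. Let $\mathcal G_k=\mathcal G_k(s,L)$ consist of the processes with $r=0$ that satisfy Assumptions 1–3 and the following two conditions.

- Any $k$ of the series form a Gaussian process with $\alpha(h)\le e^{-h/M}$.
- Each $\boldsymbol\beta_i$ has at most $s$ non-zero entries, and $\|\mathbf A\|_\infty\le L$.

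Let $\mathcal G_{\rm joint}$ consist of those members of $\mathcal G_2$ for which the whole $p$-variate process satisfies $\alpha(h)\le e^{-h/M}$. The minimax error $\mathfrak R_q(\mathcal G)$ is the infimum of all $x$ for which some estimator satisfies

$$
\sup_{\mathcal G}\ \mathbb P\Big(\max_i|\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i|_q>x\Big)\le\frac14 .
$$

## 3 Methodology

### 3.1 VAR parameter estimation

On the classes just defined, the upper bounds are attained by the ordinary Lasso,

$$
\widehat{\boldsymbol\beta}_i\in\arg\min_{\boldsymbol\beta}\ \frac1{n-1}\sum_{t=2}^n(X_{it}-\boldsymbol\beta^\top\mathbf X_{t-1})^2+\lambda|\boldsymbol\beta|_1 .\tag{3}
$$

### 3.2 Factor structure estimation

We use the cross-data matrix of Yata and Aoshima (2010), with a gap in time between the two subsamples. Let $N=\lfloor n/3\rfloor$, and let $\mathbb X_1,\mathbb X_2\in\mathbb R^{p\times N}$ contain the first and the last $N$ observations. For a threshold $\kappa$, set

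$$
\mathbf C=N^{-1}\mathbb X_1^\top\mathbb X_2,\qquad \widehat r=\#\{j:\sigma_j(\mathbf C)>\kappa\}.
$$

Let $\widehat{\mathbf V}$ contain the leading $\widehat r$ left singular vectors of $\mathbf C$. Obtain $\widetilde{\mathbf V}$ by projecting each row of $\widehat{\mathbf V}$ onto the Euclidean ball of radius $\sqrt{\log(p)/N}$. Finally, let $\widehat{\boldsymbol\Pi}$ be the projection onto the column space of $\widehat{\boldsymbol\Lambda}=N^{-1/2}\mathbb X_1\widetilde{\mathbf V}$. Only the estimated factors are truncated, and $\epsilon$ need not be known.

### 3.3 Hard instances

Let $\boldsymbol\Delta$ be a random symmetric $p\times p$ matrix taking finitely many values, with zero diagonal and $\mathbf I+\boldsymbol\Delta$ positive definite. Write $\mathsf Q_{\boldsymbol\Delta}$ for the law of $n$ independent $\mathcal N(\mathbf 0,\mathbf I+\boldsymbol\Delta)$ vectors, and $\mathsf Q=\mathbb E\,\mathsf Q_{\boldsymbol\Delta}$ for the mixture. We use two choices.

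**(D1) A weak factor.** Set $\boldsymbol\Delta=\delta(\mathbf z\mathbf z^\top-\mathbf I)$, where $\mathbf z$ is uniform on $\{-1,1\}^p$ and $0<\delta\le1/2$.

**(D2) Hidden predictors.** Take positive integers $m\le s'\le p/4$, and put $K=\{2,\dots,m+1\}$. Fix $s'$ disjoint pools of $J=\lfloor p/(2s')\rfloor$ indices outside $\{1\}\cup K$. Form $S$ by drawing one index uniformly from each pool, independently. With an independent random sign, set

$$
\mathbf b=\frac{\mathbf 1_K}{\sqrt m},\qquad \mathbf v=\pm\frac{\mathbf 1_S}{\sqrt{s'}},\qquad \boldsymbol\Delta=\theta(\mathbf b\mathbf v^\top+\mathbf v\mathbf b^\top),\qquad \theta=\delta\sqrt{ms'}\le\frac12 .
$$

In both cases the non-zero entries of $\boldsymbol\Delta$ are $\pm\delta$.

## 4 Theoretical results

Call a process *$k$-wise standard* if any $k$ of its series are mutually independent sequences of i.i.d. $\mathcal N(0,1)$ variables. Such a process is white noise with covariance $\mathbf I$, and all mixing coefficients of its $k$-variate subprocesses vanish.

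**Proposition 1.** *Fix $k\ge2$ and $\eta\in(0,1)$. There are $c,C>0$ with the following property. Let $p\ge C$, $n\ge C\log p$ and $|\boldsymbol\Delta|_\infty\le c\sqrt{\log(p)/n}$. Suppose that either*

*(i) $k=2$, $n\ge C\log^2p$, each $\Delta_{ij}$ has a symmetric distribution, and*

$$
\max_{i\ne j}\ \mathbb E\cosh\big(C\sqrt{n\log p}\,\Delta_{ij}\big)-1\le c\Big(1\wedge\frac np\Big);\tag{4}
$$

*or (ii) $\boldsymbol\Delta$ is given by (D2), with $m\le p^{1/(4k)}$ and $s'\le p^{1/4}$.*

*Then there is a strictly stationary, $k$-wise standard process $\{\mathbf W_t\}$ such that the law of $(\mathbf W_1,\dots,\mathbf W_n)$ is within total variation distance $\eta$ of $\mathsf Q$.*

Pairwise independence fixes the distribution of each sample correlation, but says little about how these correlations are arranged. Proposition 1 aligns their fluctuations with $\boldsymbol\Delta$.

*Remark 4.1.* The mending bound of O'Donnell and Zhao (2018) on the Boolean cube is useful when the sum of squared low-order correlations is small. Case (ii) rests on a condition of that kind (Lemma A.1), while case (i) goes well beyond it. For (D1) with $p\ge n$, condition (4) allows $\delta\asymp(p\log p)^{-1/2}$. Each pair of series then has $\chi^2$-divergence

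$$
\tfrac12\{(1-\delta^2)^{-n}+(1+\delta^2)^{-n}\}-1\asymp n^2\delta^4
$$

from independence, and these sum to order $n^2/\log^2p$.

Our first application concerns the VAR parameters.

**Proposition 2.** *Fix $k\ge2$, and let $C$ be sufficiently large. Suppose that $p\ge C$, $2\le s\le\sqrt p$, $1\le L\le\sqrt s$ and $n\ge Cs^2\log p$. For $q\in\{1,2\}$, put $\phi_q=s^{1/q}\sqrt{\log(p)/n}$.*

*(i) Under pairwise mixing, $\mathfrak R_q(\mathcal G_2)\asymp L\phi_q$.*

*(ii) If also $s\le p^{1/4}$, then*

$$
\big(L\wedge p^{1/(8k)}\big)\phi_q\lesssim\mathfrak R_q(\mathcal G_k)\lesssim\big(L\wedge p^{4/k}\big)\phi_q .
$$

*In particular, $\mathfrak R_q(\mathcal G_k)\asymp L\phi_q$ whenever $p\ge s^{4k}$.*

*(iii) Under joint mixing, $\mathfrak R_q(\mathcal G_{\rm joint})\lesssim\log^4(np)\,\phi_q$.*

*The upper bounds are attained by (3) with a suitable $\lambda$. The lower bounds use only matrices with a single non-zero row, and remain valid when any given independent component $\boldsymbol\Lambda\mathbf F_t$ is added to the data.*

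*Remark 4.2.* For $q=1$ the loss is that in (1). For $p\ge n$, the limit of (1) as $\epsilon\to1$ therefore exceeds the lower bound only by a factor $\log n$. Since one non-zero row suffices, the same holds for the Frobenius and entry-wise $\ell_1$ bounds of Dijk and Cho (2025) when the total sparsity is $s$.

Taking $L=\sqrt s$ and $n=\lceil Cs^2\log p\rceil$ gives $\mathfrak R_2(\mathcal G_2)\ge c$, and this persists for all smaller $n$. Hence, for $L=\sqrt s$ and $s\le\sqrt p$, uniformly consistent estimation in row-wise $\ell_2$-norm is possible if and only if $n/(s^2\log p)\to\infty$.

Parts (i) and (iii) impose the same Gaussian condition on pairs, so the polynomial gap between them is due to the mixing assumption alone.

Our second application concerns the strength of the factors. We set $\mu_0=\infty$.

**Proposition 3.** *Let $n\le p$, $p\to\infty$ and $n/\log^2p\to\infty$.*

*(i) Suppose that Assumptions 1–3 hold, $\kappa/\sqrt p\to\infty$ and $\mu_r/\kappa\to\infty$. Then $\mathbb P(\widehat r=r)\to1$. If also $r\ge1$ and $n\ge\sqrt p\log^2p$, then*

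$$
\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_2^2=O_P(\sqrt p/\mu_r).
$$

*(ii) Fix $\eta\in(0,1/2)$, and let $0<\mu\le c\sqrt{p/\log p}$ with $c$ sufficiently small. Consider the models satisfying Assumptions 1–3 in which every pair of series is an i.i.d. Gaussian sequence, and either $r=0$, or $r=1$ with all loadings equal to $\pm\sqrt{\mu/p}$. For large $p$:*

- *every estimator of $r$ is wrong with probability at least $1/2-\eta$ in one of these models;*
- *even if $r=1$ is known, every rank-one projection computed from the data is at spectral distance at least $1/2$ from $\boldsymbol\Pi$, with probability at least $1/2-\eta$, in one of them.*

*Remark 4.3.* Suppose that $p\asymp n$. Carried over to weak factors, the perturbation argument of Dijk and Cho (2025) would require $\mu_r\gg p\psi_{n,p}$, which is $p^{1/(1+\epsilon)}$ up to logarithms. Proposition 3 lowers the exponent to $1/2$ for every $\epsilon$, and shows that no method can lower it further. The exponent $1/2$ appears in sufficient conditions of Yata and Aoshima (2010) and Freyaldenhoven (2022). What is new here is its necessity, and its sufficiency under pairwise mixing without fourth moments.

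## 5 Conclusions

Pairwise mixing has a statistical cost that light tails do not remove. In the regimes studied, it forces the factor $\|\mathbf A\|_\infty$ and the quadratic dependence of the sample size on the sparsity in Dijk and Cho (2025). It also places the factor detection threshold at $\sqrt p$, up to $\sqrt{\log p}$.

That logarithmic gap remains open, as does the exact exponent of $p$ in Proposition 2 (ii). We have not addressed the exponent $\epsilon/(1+\epsilon)$ or the term $p^{-1/2}$ in (1). Our lower bounds use the fact that the innovations in (2) need only be uncorrelated, and they make no claim about the smaller model with i.i.d. innovations.

## Appendix A: Proofs

We use four published inequalities.

**(I1)** If $\mathbf y,\mathbf y'\in\mathbb R^n$ are centred and jointly Gaussian, with covariance matrices of bounded spectral norm, then
$$\mathbb P\big(|\mathbf y^\top\mathbf y'-\mathbb E\,\mathbf y^\top\mathbf y'|>nx\big)\le2e^{-cn(x^2\wedge x)}.$$
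This is a case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(I2)** If $v\ge2$ and $\mathbb E(Y'\mid Y)=0$, then $\|Y+Y'\|_{L^v}^2\le\|Y\|_{L^v}^2+(v-1)\|Y'\|_{L^v}^2$ (Rio, 2009).

**(I3)** If $|Y|,|Y'|\le B$ and the mixing coefficient between them is $\alpha$, then $|\mathrm{Cov}(Y,Y')|\le4B^2\alpha$. This is Ibragimov's inequality.

**(I4)** If the $Y_t$ are centred and bounded by $B$, with $\alpha(h)\le e^{-ch}$, then
$$\mathbb P\Big(\Big|\sum_{t\le n}Y_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{n\varsigma^2+B^2+xB\log^2n}\Big),$$
where $c'$ depends only on $c$, and $\varsigma^2=\sup_t\{\mathrm{Var}(Y_t)+2\sum_{u>t}|\mathrm{Cov}(Y_t,Y_u)|\}$ (Merlevède et al., 2009, Theorem 2).

### A.1 Proof of Proposition 1

**Reduction to a finite sample.** Call a law on $p\times n$ matrices $k$-wise standard if any $k$ rows are independent $\mathcal N(\mathbf 0,\mathbf I_n)$ vectors. It suffices to find, for each $\eta$, such a law within distance $4\eta$ of $\mathsf Q$.

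To see this, apply that statement with $\eta/8$ in place of $\eta$, and with $n'=\lceil2n/\eta\rceil$ columns. This changes only the constants in the hypotheses. Concatenate independent copies of the resulting matrix, and shift time by an independent uniform element of $\{1,\dots,n'\}$. The process obtained is strictly stationary and $k$-wise standard. With probability at least $1-\eta/2$, the times $1,\dots,n$ fall within one copy, and in that case their law is within $\eta/2$ of $\mathsf Q$.

**Notation.** Denote the rows by $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$. Let $\mathsf P_0$ be the law under which all entries are i.i.d. $\mathcal N(0,1)$, with expectation $\mathbb E_0$. For a measure $\nu$ and a set $T$ of rows, $\nu_T$ is the density of the $T$-marginal of $\nu$ with respect to that of $\mathsf P_0$. In particular, $\nu_\emptyset$ is the total mass. Put $\ell_{\boldsymbol\Delta,T}=(\mathsf Q_{\boldsymbol\Delta})_T$ and

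$$
\zeta=p^{-10k},\qquad a=C_1\sqrt{\log(p)/n},\qquad \mathcal E_T=\big\{|n^{-1}\mathbf x_i^\top\mathbf x_j-\mathbb I_{\{i=j\}}|\le a\ \text{ for all }i,j\in T\big\}.
$$

We first fix $C_1$ large and then $c_1$ small, both depending only on $k$. The hypotheses allow us to assume that $a\le1/8$ and $|\boldsymbol\Delta|_\infty\le c_1a$. In case (i) we may also assume that

$$
na^4\le1,\qquad w:=\max_{i\ne j}\mathbb E\cosh(2na\Delta_{ij})-1\le c(1\wedge n/p).\tag{A.1}
$$

Let $V=\{1,\dots,p\}$ in case (i), and $V=K\cup S$ in case (ii). Define

$$
\nu^{\boldsymbol\Delta}=\mathbb I_{\mathcal E_V}\mathsf Q_{\boldsymbol\Delta}+\mathbb I_{\mathcal E_V^c}\mathsf P_0,\qquad \nu^{(0)}=\mathbb E\,\nu^{\boldsymbol\Delta}.
$$

By Lemma A.2, $\nu^{(0)}$ and $\mathsf Q$ both dominate a measure of mass at least $1-\zeta$. We shall find a measure $\nu\ge\nu^{(0)}$ and a number $z\in[1,1+2\eta]$ to which Lemma A.1 applies. This gives a $k$-wise standard law $\mathsf P\ge\nu^{(0)}/(1+3\eta)$. Then $d_{\rm TV}(\mathsf P,\mathsf Q)\le3\eta+\zeta\le4\eta$, as required.

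**Case (ii).** Take $\nu=\nu^{(0)}$ and $z=1$. Under $\nu^{\boldsymbol\Delta}$, the rows outside $V$ are standard and independent of all other rows. Hence the component $H_T$ of $\nu^{\boldsymbol\Delta}-\mathsf P_0$, defined in Lemma A.1, vanishes unless $T\subset K\cup S$.

By Lemma A.2, this component is always $O(p^{1/20})$. It is $O(\zeta)$ if $T\subset K$, since $\boldsymbol\Delta$ vanishes on $K\times K$.

There are $\binom{s'}{l}J^l$ sets consisting of $l$ indices from distinct pools, and each is contained in $S$ with probability $J^{-l}$. Averaging over $\boldsymbol\Delta$, the components of $\nu-\mathsf P_0$ therefore satisfy

$$
\sum_{|T|\le k}\sup|H_T|^2\lesssim(m+1)^k\Big\{\zeta^2+p^{1/10}\sum_{l\ge1}\binom{s'}{l}J^{-l}\Big\}\lesssim p^{1/4+1/10-1/2}.
$$

Here we used $s'/J\le4s'^2/p\le4p^{-1/2}$. The sum is below $p^{-1/10}$ for large $p$, so Lemma A.1 applies.

**Case (i).** Let $R_i=|\mathbf x_i|_2$ and $u_{ij}=\mathbf x_i^\top\mathbf x_j/(R_iR_j)$. Under $\mathsf P_0$, the variables $R_i,R_j,u_{ij}$ are independent, and

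$$
\mathbb E_0u_{ij}^{2l}=\frac{(2l-1)!!}{n(n+2)\cdots(n+2l-2)},\qquad\text{so that}\qquad \mathbb E_0e^{xu_{ij}}\le e^{x^2/(2n)}.\tag{A.2}
$$

Define

$$
h_{ij}=\big(\mathbb E\,\ell_{\boldsymbol\Delta,\{i,j\}}-1\big)\mathbb I_{\mathcal E_{\{i,j\}}},\qquad \bar h_{ij}=\mathbb E_0(h_{ij}\mid R_i,R_j),
$$

where the first expectation is over $\boldsymbol\Delta$. Lemma A.2 gives

$$
\nu^{(0)}_{\{i,j\}}=1+h_{ij}+O(\zeta),\qquad \nu^{(0)}_{\{i\}}=1+O(\zeta).\tag{A.3}
$$

All error terms in this proof are uniform in the rows. We cancel $h_{ij}$ by adding three measures.

*Step 1: small cosines.* Let $\mathbb I_{ij}$ be the indicator of $|u_{ij}|\le2a$. By (A.2), $\zeta_0:=1-\mathbb E_0\mathbb I_{ij}\le\zeta$. Note that $h_{ij}$ vanishes when $\mathbb I_{ij}=0$.

Put $G=p\wedge\lfloor n/1000\rfloor$. Partition the rows uniformly at random into $\lfloor p/G\rfloor$ groups of size $G$, leaving the remaining rows as singletons. Two given rows share a group with probability $\pi_1\gtrsim1\wedge(n/p)$. By (A.1) and Lemma A.3, we may assume that $|h_{ij}|$ and $|\bar h_{ij}|$ are at most $\eta\pi_1/4$.

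Draw the radii as under $\mathsf P_0$. Given the radii and the partition, draw the numbers $u_{ij}$, for $i<j$ in a common group, *independently*. Their densities with respect to the $\mathsf P_0$-law of $u_{ij}$ are

$$
\frac{\mathbb I_{ij}}{1-\zeta_0}\Big(1+\frac{\bar h_{ij}}{\eta\pi_1}\Big)-\frac{h_{ij}}{\eta\pi_1}.\tag{A.4}
$$

This function integrates to one and takes values in $[0,2]$. It is even in $u_{ij}$ by Lemma A.3.

For each group, let $\mathbf U$ be the symmetric matrix with these entries and zero diagonal. Discard the outcome if some $\mathbf I+\mathbf U$ is not positive definite. Otherwise, for each group, take unit vectors in $\mathbb R^n$ with Gram matrix $\mathbf I+\mathbf U$, apply an independent Haar orthogonal matrix, and multiply by the radii. This defines a sub-probability measure $\nu^{(1)}$.

We check that discarding is rare. By symmetry, (A.2) and the bound 2 on the density, each entry satisfies $\mathbb Ee^{xu_{ij}}\le e^{x^2/n}$. For a unit vector $\mathbf y$, it follows that $\mathbb Ee^{x\mathbf y^\top\mathbf U\mathbf y}\le e^{2x^2/n}$, and so $\mathbb P(|\mathbf y^\top\mathbf U\mathbf y|>1/4)\le2e^{-n/128}$. A $1/4$-net of the sphere gives

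$$
\mathbb P(\|\mathbf U\|_2>1/2)\le2\cdot9^Ge^{-n/128}\le2e^{-n/200}.
$$

The same bound holds when one entry and its transpose are set to zero, and restoring them changes the norm by at most $2a\le1/4$. Thus, conditionally on the partition, the radii and any one of the drawn cosines, the outcome is discarded with probability at most $2pe^{-n/200}\le\zeta$.

The law of two rows under $\nu^{(1)}$ is rotation invariant, so it is determined by that of $(R_i,R_j,u_{ij})$. Rows in different groups have independent uniform directions. Consequently,

$$
\eta\nu^{(1)}_{\{i,j\}}=\eta(1-\pi_1)+\mathbb I_{ij}(\eta\pi_1+\bar h_{ij})-h_{ij}+O(\zeta).\tag{A.5}
$$

*Step 2: large cosines.* Define the non-negative measure

$$
\nu^{(2)}=\sum_{i<j}(1-\mathbb I_{ij})(\eta\pi_1+\bar h_{ij})\,\mathsf P_0 .
$$

Given $\mathbf x_i$ and $\mathbf x_j$, the cosine of any other pair still has its unconditional law. Hence

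$$
\nu^{(2)}_{\{i,j\}}=(1-\mathbb I_{ij})(\eta\pi_1+\bar h_{ij})+O(p^2\zeta).\tag{A.6}
$$

*Step 3: radii.* By (A.3), $\mathbb E_0(h_{ij}\mid\mathbf x_i)=O(\zeta)$. Therefore the doubly centred function

$$
h^\circ_{ij}=\bar h_{ij}-\mathbb E_0(\bar h_{ij}\mid R_i)-\mathbb E_0(\bar h_{ij}\mid R_j)+\mathbb E_0\bar h_{ij}
$$

equals $\bar h_{ij}+O(\zeta)$. Lemma A.3 and (A.1) give $|h^\circ_{ij}|\le C(w/n+\zeta)\le\eta/p$.

Choose a maximum matching of the rows uniformly at random. Two given rows are matched with probability $\pi_2\ge1/p$. Draw the matched pairs independently, with densities $1-h^\circ_{ij}/(\eta\pi_2)$, and draw any unmatched row independently from $\mathcal N(\mathbf 0,\mathbf I_n)$. Each row is then standard, and the resulting law $\nu^{(3)}$ satisfies

$$
\eta\nu^{(3)}_{\{i,j\}}=\eta-\bar h_{ij}+O(\zeta).\tag{A.7}
$$

Now set $\nu=\nu^{(0)}+\eta\nu^{(1)}+\nu^{(2)}+\eta\nu^{(3)}$. Adding (A.3) and (A.5)–(A.7) gives $\nu_T=1+2\eta+O(p^2\zeta)$ for $|T|=2$. By integration, the same holds for $|T|<2$. Since $\zeta=p^{-20}$, Lemma A.1 applies with $z=1+2\eta$. ∎

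#### A.1.1 Preliminary results for Proposition 1

The first lemma adapts the mending argument cited in the Introduction to our product space.

**Lemma A.1.** *Let $z>0$, and let $\nu$ be a finite measure with bounded densities $\nu_T$ for $|T|\le k$. Put*

$$
H_T=\sum_{U\subset T}(-1)^{|T\setminus U|}(\nu_U-z).
$$

*If $\sum_{|T|\le k}\sup|H_T|^2\le p^{-1/10}$ and $p$ is sufficiently large, then there is a $k$-wise standard law $\mathsf P\ge\nu/(z+\eta)$.*

*Proof.* Each $H_T$ depends only on the rows in $T$, and integrates to zero in each of them. Any functions $g_T$ with these two properties satisfy

$$
\Big\|\sum_Tg_T\Big\|_{L^v}^2\le\sum_T(v-1)^{|T|}\sup|g_T|^2.\tag{A.8}
$$

This follows by induction on the number of rows. Separate the terms involving the last row by (I2), and apply the induction hypothesis to both parts, with the last row held fixed.

Let $f=\sum_{|T|\le k}H_T$. By inclusion–exclusion, $\mathbb E_0(f\mid\mathbf x_U)=\nu_U-z$ for $|U|\le k$. With $\mathbf x_U$ fixed, $f$ is a sum as in (A.8) in the remaining rows, and each $g_T$ is a sum of at most $2^k$ of the original components. Taking $v=20(k+1)$ gives

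$$
\mathbb E_0(|f|^v\mid\mathbf x_U)\le\big\{(2v)^kp^{-1/10}\big\}^{v/2}\lesssim p^{-k-1}.
$$

Hence $f_1=f\,\mathbb I_{\{|f|>\eta/2\}}$ satisfies $|\mathbb E_0(f_1\mid\mathbf x_U)|\lesssim p^{-k-1}$. The function

$$
f_2=\sum_{|T|\le k}\ \sum_{U\subset T}(-1)^{|T\setminus U|}\,\mathbb E_0(f_1\mid\mathbf x_U)
$$

has the same conditional expectations as $f_1$ given any $k$ rows. It has at most $(1+2p)^k$ terms, so $|f_2|\le\eta/2$ for large $p$.

Thus $D=f-f_1+f_2$ satisfies $|D|\le\eta$ and $\mathbb E_0(D\mid\mathbf x_U)=\nu_U-z$ for $|U|\le k$. Take $\mathsf P=\{\nu+(\eta-D)\mathsf P_0\}/(z+\eta)$. ∎

**Lemma A.2.** *Let $T\subset V$ and $|T|\le k$. On $\mathcal E_T$, we have $\ell_{\boldsymbol\Delta,T}\le p^{1/20}$ and $\mathsf Q_{\boldsymbol\Delta}(\mathcal E_V^c\mid\mathbf x_T)\le\zeta/p$. Moreover,*

$$
\nu^{\boldsymbol\Delta}_T=1+(\ell_{\boldsymbol\Delta,T}-1)\mathbb I_{\mathcal E_T}+O(\zeta).
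$$

*Proof.* Put $d=|\boldsymbol\Delta|_\infty\le c_1a$, so that $kd\le1/2$. Let $\mathbf B=(\mathbf I+\boldsymbol\Delta_{TT})^{-1}-\mathbf I$ and $\widehat{\boldsymbol\Sigma}=[n^{-1}\mathbf x_i^\top\mathbf x_j]_{i,j\in T}$. Then

$$
\log\ell_{\boldsymbol\Delta,T}=-\frac n2\big\{\log\det(\mathbf I+\boldsymbol\Delta_{TT})+\mathrm{Tr}\,\mathbf B\big\}-\frac n2\mathrm{Tr}\{\mathbf B(\widehat{\boldsymbol\Sigma}-\mathbf I)\}.
$$

The expression in the first braces is non-negative, because $\log x+1/x-1\ge0$. On $\mathcal E_T$, we have $|\mathbf B|_2\le2kd$ and $|\widehat{\boldsymbol\Sigma}-\mathbf I|_2\le ka$. Hence $\log\ell_{\boldsymbol\Delta,T}\le k^2c_1na^2\le\log(p)/20$.

For $j\notin T$, Gaussian conditioning gives $\mathbf x_j=\sum_{i\in T}b_{ji}\mathbf x_i+\mathbf y_j$ with $|b_{ji}|\le2d$. The matrix with rows $\mathbf y_j$ is independent of $\mathbf x_T$. Its columns are i.i.d. centred Gaussian vectors, whose covariance is within $2d$ of $\mathbf I$ entry-wise.

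Fix $\mathbf x_T\in\mathcal E_T$. By (I1) and the Gaussian tail bound, all $n^{-1}\mathbf y_j^\top\mathbf y_l$ and all $n^{-1}\mathbf x_i^\top\mathbf y_j$, $i\in T$, are within $a/2$ of their means, except with probability $Cp^2e^{-cna^2}\le\zeta/p$. On this event, the remaining contributions to any normalised inner product of two rows are $O(kd)$, and hence at most $a/2$. So $\mathcal E_V$ holds. The same argument applies to $\mathsf P_0$.

Finally,

$$
\nu^{\boldsymbol\Delta}_T=\ell_{\boldsymbol\Delta,T}\,\mathsf Q_{\boldsymbol\Delta}(\mathcal E_V\mid\mathbf x_T)+\mathsf P_0(\mathcal E_V^c\mid\mathbf x_T).
$$

This equals $1$ outside $\mathcal E_T$, and $\ell_{\boldsymbol\Delta,T}+O(\zeta)$ on $\mathcal E_T$. ∎

The next lemma gains a factor $n$ for the dependence between radii. This is why a matching suffices in Step 3.

**Lemma A.3.** *In case (i), $h_{ij}$ is a function of $(R_i,R_j,u_{ij})$ that is even in $u_{ij}$. It satisfies $|h_{ij}|\le w$ and $|\bar h_{ij}|\le Cw/n+\zeta$.*

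*Proof.* If $\Delta_{ij}=\rho$, the likelihood ratio of the pair is $\ell_\rho=\exp(f_\rho+g_\rho u_{ij})$, where

$$
f_\rho=-\frac n2\log(1-\rho^2)-\frac{\rho^2(R_i^2+R_j^2)}{2(1-\rho^2)},\qquad g_\rho=\frac{\rho R_iR_j}{1-\rho^2}.
$$

Since $\Delta_{ij}$ is symmetric, the average of $\ell_\rho$ equals that of $e^{f_\rho}\cosh(g_\rho u_{ij})$. This proves evenness.

On $\mathcal E_{\{i,j\}}$, we have $-2n\rho^2\le f_\rho\le0$ and $|g_\rho u_{ij}|\le2na|\rho|$. Also $2n\rho^2\le2n^2a^2\rho^2\le\cosh(2na\rho)-1$. These inequalities give $|h_{ij}|\le w$.

Write $R_i^2=n(1+e_i)$. We may suppose that $|e_i|,|e_j|\le a$, since otherwise $\bar h_{ij}=0$. Put $y=g_\rho^2/(2n)=O(n\rho^2)$. By (A.2),

$$
\mathbb E_0(e^{g_\rho u_{ij}}\mid R_i,R_j)=\sum_{l\ge0}\frac{y^l}{l!}\prod_{v=0}^{l-1}\Big(1+\frac{2v}n\Big)^{-1}\in\big[e^y(1-y^2/n),\ e^y\big],
$$

because the product lies between $1-l(l-1)/n$ and $1$. Expanding in $\rho$, the terms of order zero and one in $(e_i,e_j)$ cancel:

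$$
f_\rho+y=\tfrac12n\rho^2e_ie_j+O(n\rho^4).
$$

Since $|\rho|\le a$ and $na^4\le1$, it follows that $|\mathbb E_0(\ell_\rho\mid R_i,R_j)-1|\le Cna^2\rho^2$. The average of this bound is at most $Cw/n$, because $2n^2a^2\,\mathbb E\Delta_{ij}^2\le w$.

It remains to account for the indicator in $h_{ij}$. For these radii, $\mathcal E_{\{i,j\}}^c$ implies $|u_{ij}|>a/2$. By the Cauchy–Schwarz inequality and (A.2),

$$
\mathbb E_0\big\{(\ell_\rho+1)\mathbb I_{\{|u_{ij}|>a/2\}}\mid R_i,R_j\big\}\le\sqrt2\,(e^{2y}+1)e^{-na^2/16}\le\zeta,
$$

where we used $y=O(c_1^2na^2)$. ∎

### A.2 Proof of Proposition 2

**Lower bounds.** Use (D2) with $s'=\lfloor s/2\rfloor$ and $\delta=c_2\sqrt{\log(p)/n}$, where $c_2$ is small. Then $\delta s'\le1/2$. Take

$$
m=\lfloor L^2\rfloor\wedge s'\ \text{ for (i)},\qquad m=\lfloor L^2\rfloor\wedge s'\wedge\lfloor p^{1/(4k)}\rfloor\ \text{ for (ii)}.
$$

We first check that Proposition 1 applies with $\eta=1/4$. For (ii), its second case applies directly. For (i), set $k=2$ and distinguish two regimes.

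- If $p>n^4$, then $m\le s\le\sqrt n\le p^{1/8}$, and the second case applies again.
- If $p\le n^4$, we use the first case. Each entry of $\boldsymbol\Delta$ is non-zero with probability at most $1/J\le2s/p$, so the left side of (4) is at most $2sp^{Cc_2-1}$. Since $s\le\sqrt{n\wedge p}$ and $\sqrt{n\wedge p}\ge p^{1/8}$, this is at most $c(n\wedge p)/p$ for small $c_2$ and large $p$. Also $n\ge p^{1/4}\ge C\log^2p$.

Let $\mathbf e_1$ be the first coordinate vector, and let $\mathbf Y_t$ be i.i.d. $\mathcal N(\mathbf 0,\mathbf I-\mathbf e_1\mathbf e_1^\top)$. For an input process $\{\mathbf W_t\}$ independent of $\{\mathbf Y_t\}$, define

$$
\boldsymbol\xi_t=\mathbf W_t+\mathbf Y_t+\mathbf e_1\mathbf b^\top\mathbf Y_{t-1}.\tag{A.9}
$$

Suppose first that the input is i.i.d. $\mathcal N(\mathbf 0,\mathbf I+\boldsymbol\Delta)$ for a fixed value of $\boldsymbol\Delta$. Put

$$
\boldsymbol\beta=(2\mathbf I+\boldsymbol\Delta)^{-1}\mathbf b=\frac{2\mathbf b-\theta\mathbf v}{4-\theta^2},\qquad \mathbf A=\mathbf e_1\boldsymbol\beta^\top.
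$$

The variable $\mathbf b^\top\mathbf Y_{t-1}-\boldsymbol\beta^\top(\mathbf W_{t-1}+\mathbf Y_{t-1})$ is uncorrelated with $\mathbf W_{t-1}+\mathbf Y_{t-1}$. Hence $\boldsymbol\xi_t-\mathbf A\boldsymbol\xi_{t-1}$ is white noise. Its covariance is $2\mathbf I+\boldsymbol\Delta-(\mathbf b^\top\boldsymbol\beta)\mathbf e_1\mathbf e_1^\top$, whose eigenvalues lie in $[1,3]$.

Furthermore, $\mathbf A^2=\mathbf O$ and $\|\mathbf A\|_2\le2/3$. The vector $\boldsymbol\beta$ has $m+s'\le s$ non-zero entries, and

$$
|\boldsymbol\beta|_1=\sqrt m\,\frac{2+\delta s'}{4-\theta^2}\le L.
$$

Each series has variance 2, and the process is Gaussian and 1-dependent. It therefore belongs to $\mathcal G_k$.

Suppose next that the input is the process from Proposition 1. Any $k$ series of (A.9) involve only the corresponding $k$ series of $\{\mathbf W_t\}$. They thus have exactly the law of the previous construction with $\boldsymbol\Delta=\mathbf O$. In particular, all autocovariances agree with that construction. This process therefore also belongs to $\mathcal G_k$, with $\mathbf A=\mathbf e_1\mathbf b^\top/2$.

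The map (A.9) does not depend on $\boldsymbol\Delta$. So the sample from the second model is within distance $1/4$ of the mixture of the samples from the first models. This remains true after adding an independent common component.

By considering the coordinates in $S$, every possible $\boldsymbol\beta$ satisfies

$$
|\boldsymbol\beta-\mathbf b/2|_q\ge d_q:=\tfrac14\,\delta\sqrt m\,(s')^{1/q}.
$$

Suppose that an estimator had error below $d_q/2$ with probability at least $3/4$ in all these models. The event $|\widehat{\boldsymbol\beta}_1-\mathbf b/2|_q<d_q/2$ would then have probability at least $3/4$ in the second model, and at most $1/4$ under the mixture. This contradicts the total variation bound. Hence $\mathfrak R_q(\mathcal G_k)\ge d_q/2\gtrsim\sqrt m\,\phi_q$, which gives both lower bounds.

**Upper bounds.** Let

$$
\widehat{\boldsymbol\Gamma}=\frac1{n-1}\sum_{t=2}^n\boldsymbol\xi_{t-1}\boldsymbol\xi_{t-1}^\top,\qquad Z_{ij}=\frac1{n-1}\sum_{t=2}^n\varepsilon_{it}\xi_{j,t-1}.
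$$

Pairs of series are Gaussian, so (I1) applies. With probability at least $0.9$, all entries of the sample autocovariances at lags zero and one are within $C\sqrt{\log(p)/n}$ of their means. We work on this event, where $\max_{i,j}|Z_{ij}|\lesssim L\sqrt{\log(p)/n}$.

Suppose that $\lambda\ge4\max_{i,j}|Z_{ij}|$. Put $\mathbf d=\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i$, and let $T$ be the support of $\boldsymbol\beta_i$. Comparing the objective (3) at the two points gives the standard inequality

$$
0\le\mathbf d^\top\widehat{\boldsymbol\Gamma}\mathbf d\le\tfrac\lambda2\big(3|\mathbf d_T|_1-|\mathbf d_{T^c}|_1\big).
$$

Thus $|\mathbf d|_1\le4\sqrt s|\mathbf d|_2$. Since $n\ge Cs^2\log p$,

$$
\mathbf d^\top\widehat{\boldsymbol\Gamma}\mathbf d\ge\mathbf d^\top\boldsymbol\Gamma\mathbf d-16s\,|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma|_\infty|\mathbf d|_2^2\ge c|\mathbf d|_2^2 .
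$$

It follows that $|\mathbf d|_q\lesssim s^{1/q}\lambda$. This proves the upper bound in (i), and that in (ii) for $k\le4$. For the remaining claims, it suffices to improve the bound on $\max|Z_{ij}|$ with probability at least $0.9$.

For (ii) with $k\ge5$, let $v$ be the largest even integer not exceeding $k-1$, so that $v\ge k/2$. Substitute $\varepsilon_{it}=\xi_{it}-\boldsymbol\beta_i^\top\boldsymbol\xi_{t-1}$ and expand $Z_{ij}^v$. Each monomial involves the $j$-th series and at most $v$ others. Hence $\mathbb EZ_{ij}^v$ has the same value as for the Gaussian process with the same autocovariances, and this value is $O(n^{-v/2})$ by (I1). Markov's inequality and a union bound give $\max|Z_{ij}|\lesssim p^{2/v}n^{-1/2}\le p^{4/k}n^{-1/2}$.

For (iii), put $\varkappa=\log(np)$. Let $\bar\xi_{it}$ be $\xi_{it}$ truncated at $\pm C\sqrt\varkappa$, and let $\bar\varepsilon_{it}=\bar\xi_{it}-\boldsymbol\beta_i^\top\bar{\boldsymbol\xi}_{t-1}$. For large $C$, no observation is changed with probability at least $0.99$, and $\|\bar\xi_{it}-\xi_{it}\|_{L^2}\le(np)^{-2}$.

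The products $\bar\varepsilon_{it}\bar\xi_{j,t-1}$ therefore have mean $O(1/n)$ and variance $O(\varkappa)$, and are bounded by $O(L\varkappa)$. By joint mixing, they form a geometrically mixing sequence. By (I3), their covariance at lag $h$ is $O(\varkappa\wedge L^2\varkappa^2e^{-h/M})$, so $\varsigma^2\lesssim\varkappa^2$. Now (I4) and a union bound give

$$
\max_{i,j}|Z_{ij}|\lesssim\frac{\varkappa^{3/2}}{\sqrt n}+\frac{L\varkappa^4}{n}\lesssim\frac{\varkappa^4}{\sqrt n},
$$

because $L\le\sqrt n$. ∎

### A.3 Proof of Proposition 3

**Part (i).** For $l=1,2$, write $\mathbb X_l=\boldsymbol\Lambda\mathbb F_l+\boldsymbol\Xi_l$, and put $\widetilde{\mathbb F}_l=(\boldsymbol\Lambda^\top\boldsymbol\Lambda)^{-1}\boldsymbol\Lambda^\top\mathbb X_l$. Then

$$
\mathbf C=N^{-1}\widetilde{\mathbb F}_1^\top\boldsymbol\Lambda^\top\boldsymbol\Lambda\widetilde{\mathbb F}_2+\mathbf R,\qquad \mathbf R=N^{-1}\boldsymbol\Xi_1^\top(\mathbf I-\boldsymbol\Pi)\boldsymbol\Xi_2.\tag{A.10}
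$$

The two subsamples are at least $n/3$ apart, so Lemma A.4 gives $N^{-1}|\boldsymbol\Xi_1^\top\boldsymbol\Xi_2|_2=O_P(\sqrt p)$. Also $\mathbb E|\boldsymbol\Pi\boldsymbol\Xi_l|_2^2\lesssim N$. Hence $\|\mathbf R\|_2=O_P(\sqrt p)$, which settles the case $r=0$.

Let $r\ge1$. We have $N^{-1}\mathbb F_l\mathbb F_l^\top=\mathbf I+o_P(1)$. Indeed, truncating the products $F_{it}F_{jt}$ at $N^{1/4}$ changes their average by $o(1)$ in $L^1$, and the truncated average has variance $O(N^{-1/2})$ by (I3). Moreover, $\mathbb E|\widetilde{\mathbb F}_l-\mathbb F_l|_2^2\lesssim N/\mu_r=o(N)$.

The first term of (A.10) thus has rank at most $r$, and its $r$-th singular value is at least $\mu_r(1-o_P(1))$. By Weyl's inequality,

$$
\sigma_r(\mathbf C)\ge\mu_r(1-o_P(1)),\qquad \sigma_{r+1}(\mathbf C)=O_P(\sqrt p).
$$

Therefore $\mathbb P(\widehat r=r)\to1$.

We now work on the event $\widehat r=r$. By (A.10), the component of $\widehat{\mathbf V}$ orthogonal to the column space of $\widetilde{\mathbb F}_1^\top$ has norm at most $\|\mathbf R\|_2/\sigma_r(\mathbf C)=o_P(1)$. Hence $|\widehat{\mathbf V}-N^{-1/2}\mathbb F_1^\top\boldsymbol{\mathcal O}|_2=o_P(1)$ for some random orthogonal matrix $\boldsymbol{\mathcal O}$.

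The same holds for $\widetilde{\mathbf V}$. This is because projection onto a ball is 1-Lipschitz, and $N^{-1}\sum_{t\le N}|\mathbf F_t|_2^2\,\mathbb I_{\{|\mathbf F_t|_2^2>\log p\}}=o_P(1)$ by Assumption 2. Consequently,

$$
\widehat{\boldsymbol\Lambda}=\boldsymbol\Lambda(\boldsymbol{\mathcal O}+o_P(1))+\mathbf R',\qquad \mathbf R'=N^{-1/2}\boldsymbol\Xi_1\widetilde{\mathbf V}.
$$

With $\widetilde{\mathbf V}_t$ denoting the rows of $\widetilde{\mathbf V}$, we have

$$
|\mathbf R'|_2^2=N^{-1}\sum_{t,u\le N}(\widetilde{\mathbf V}_t^\top\widetilde{\mathbf V}_u)(\boldsymbol\xi_t^\top\boldsymbol\xi_u).
$$

Split this sum at the lag $h_0$ of Lemma A.4. For the near terms, use $|\widetilde{\mathbf V}_t|_2^2\le\log(p)/N$. For the others, use the Cauchy–Schwarz inequality and $|\widetilde{\mathbf V}\widetilde{\mathbf V}^\top|_2\le r$. This gives

$$
|\mathbf R'|_2^2\le\frac{(2h_0+1)\log p}{N^2}\sum_{t\le N}|\boldsymbol\xi_t|_2^2+\frac rN\,O_P(n\sqrt p)=O_P\Big(\frac{p\log^2p}{n}+\sqrt p\Big)=O_P(\sqrt p).
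$$

Thus $\sigma_r(\widehat{\boldsymbol\Lambda})\ge\sqrt{\mu_r}(1-o_P(1))$. The claim follows from

$$
\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_2=\|(\mathbf I-\boldsymbol\Pi)\widehat{\boldsymbol\Pi}\|_2\le\|\mathbf R'\|_2/\sigma_r(\widehat{\boldsymbol\Lambda}).
$$

**Part (ii).** Use (D1) with $\delta=\mu/p\le c/\sqrt{p\log p}$. The left side of (4) is $O(n\delta^2\log p)=O(c^2n/p)$, so Proposition 1 (i) applies for small $c$. Let $\{\mathbf W_t\}$ be the resulting process, with $\eta/2$ in place of $\eta$.

The model $\mathbf X_t=\mathbf W_t$ has $r=0$ and $\mathbf A=\mathbf O$. Each $\mathsf Q_{\boldsymbol\Delta}$ is the law of a sample from a Gaussian one-factor model, with loadings $\sqrt\delta\,\mathbf z$ and idiosyncratic covariance $(1-\delta)\mathbf I$. For any estimator of $r$, the error probabilities under the first model and under $\mathsf Q$ sum to at least $1-\eta/2$. This proves the first claim.

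For the second claim, let $\mathbf X_t=\sqrt\delta\,\mathbf z'F_t+\mathbf W_t$. Here $\mathbf z'$ is uniform on $\{-1,1\}^p$, the $F_t$ are i.i.d. $\mathcal N(0,1)$, and the three ingredients are independent. Given $\mathbf z'$, this is one of the stated models with $r=1$.

Replace the law of $(\mathbf W_1,\dots,\mathbf W_n)$ by $\mathsf Q$, which changes probabilities by at most $\eta/2$. Given $(\mathbf z,\mathbf z')$, the observations are now i.i.d. Gaussian with covariance

$$
(1-\delta)\mathbf I+\delta\,\mathbf z\mathbf z^\top+\delta\,\mathbf z'\mathbf z'^\top .
$$

Thus $\mathbf z$ and $\mathbf z'$ are exchangeable given the data.

A rank-one projection can be at distance less than $1/2$ from both $\mathbf z\mathbf z^\top/p$ and $\mathbf z'\mathbf z'^\top/p$ only if the two lines make an angle below $\pi/3$. This requires $|\mathbf z^\top\mathbf z'|>p/2$, which has probability at most $4/p$ by Chebyshev's inequality. In the original models, the success probability averaged over $\mathbf z'$ is therefore at most $1/2+2/p+\eta/2\le1/2+\eta$. ∎

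#### A.3.1 Preliminary result for Proposition 3

**Lemma A.4.** *Under Assumptions 1–3 and $n\le p$, there is $h_0=O(\log p)$ such that*

$$
\sum_{t,u\le n:\ |t-u|>h_0}(\boldsymbol\xi_t^\top\boldsymbol\xi_u)^2=O_P(n^2p).
$$

*Proof.* Let $\bar\xi_{it}$ be $\xi_{it}$ truncated at $\pm\tau$, where $\tau=p^{2/\epsilon}$. The probability that some observation is changed is at most $npM\tau^{-2-2\epsilon}=o(1)$.

Put $\bar{\boldsymbol\Gamma}_t=\mathbb E(\bar{\boldsymbol\xi}_t\bar{\boldsymbol\xi}_t^\top)$. By the Hölder and Markov inequalities, $|\bar{\boldsymbol\Gamma}_t-\boldsymbol\Gamma|_\infty\le2M\tau^{-2\epsilon}$. Hence $|\bar{\boldsymbol\Gamma}_t|_2\lesssim\sqrt p$.

Each term in the expansion of $(\bar{\boldsymbol\xi}_t^\top\bar{\boldsymbol\xi}_u)^2$ involves only two series. So Assumption 3 and (I3) give

$$
\mathbb E(\bar{\boldsymbol\xi}_t^\top\bar{\boldsymbol\xi}_u)^2=\sum_{i,j}\mathbb E\big(\bar\xi_{it}\bar\xi_{jt}\,\bar\xi_{iu}\bar\xi_{ju}\big)\le|\bar{\boldsymbol\Gamma}_t|_2|\bar{\boldsymbol\Gamma}_u|_2+4p^2\tau^4e^{-|t-u|/M}.
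$$

This is $O(p)$ for $|t-u|>h_0:=M(2+8/\epsilon)\log p$. Markov's inequality completes the proof. ∎
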